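\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\KLn}{\widehat{\mathrm{KL}}_n}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Uniform large data limits and uniqueness for rescaled tSNE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murray and Pickarski showed that the tSNE energy, with its attraction multiplied by the inverse square of the bandwidth, has a continuum limit on each fixed smooth map. We prove that the embeddings themselves are consistent. We use the perplexity-calibrated affinities of the algorithm, with any perplexity growing faster than $\log n$ and slower than $n$. Every stationary point of the rescaled energy is then uniformly close to a solution of the limiting elliptic system. If the embedding dimension $m$ and the eigenvalues of the limiting Laplacian satisfy $\lambda_1\lambda_{m+1}>4$, then for large $n$ the non-convex sample energy has exactly one local minimizer up to rigid motions. Gradient descent finds it from almost every initialization, and it converges uniformly, at an explicit rate, to a deterministic map. The constant $4$ is optimal.
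\end{abstract}

\section{Introduction}
The t-distributed stochastic neighbor embedding (tSNE) \cite{vdMH} is a standard tool for drawing high-dimensional data. It places one particle in $\R^m$ for each observation and runs gradient descent on an energy in which neighbors attract and all pairs repel. To read the resulting picture as a statement about the data distribution, one needs to know that it stabilizes as the sample grows, and one would like it not to depend on the initialization.

Murray and Pickarski \cite{MP} found that the attraction vanishes on bounded maps as the bandwidth $h$ shrinks. They proposed to multiply it by $h^{-2}$, and proved that the rescaled energy of any fixed $C^2$ map converges. They left the convergence of minimizers open. Even that would not describe the output of the algorithm, since the energy is not convex and gradient descent is only guaranteed to reach a stationary point. In this paper we prove a uniform limit theorem for all stationary points of the rescaled energy. We then give a spectral condition under which only one of them is stable.

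\section{Setup and Main Results}
\subsection{Problem Setup}
Let $d,m\ge1$, and let $\Omega\subset\R^d$ be a bounded, connected $C^2$ domain. Let $\mu=\rho\,dx$ be a probability measure on $\Omega$ whose density is positive and $\gamma$-H\"older on $\bar\Omega$, for some $0<\gamma\le1$. We draw $X_1,\dots,X_n$ independently from $\mu$ and call their empirical measure $\mu_n$. The affinities are $p_{ii}=0$ and, for $i\neq j$,
\[
p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad
p_{j|i}=\frac{\exp(-|X_i-X_j|^2/2\sigma_i^2)}{\sum_{k\ne i}\exp(-|X_i-X_k|^2/2\sigma_i^2)}.
\]

\subsection{Perplexity and Bandwidth}
Fix $\kappa>0$ and a sequence $h=h_n\to0$ with $nh^d/\log n\to\infty$. As in the algorithm, $\sigma_i$ is defined by the perplexity equation
\begin{equation}\label{perp}
\exp\Big(-\sum_{j\ne i}p_{j|i}\log p_{j|i}\Big)=\kappa nh^d .
\end{equation}
Almost surely the left side increases strictly from $1$ to $n-1$ as a function of $\sigma_i$, so there is exactly one solution for large $n$. Away from the boundary, $\sigma_i/h$ is approximated by $\sigma_\kappa(X_i)$, where $\sigma_\kappa=(2\pi e)^{-1/2}(\kappa/\rho)^{1/d}$ \cite[Proposition 2.2]{MP}. To state rates we fix $0<\beta<\gamma$ and put
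\[
\eta_n=h^\beta+\sqrt{\frac{\log n}{nh^d}},\qquad \e_n=\eta_n\log\frac1{\eta_n}.
\]
Both sequences tend to zero.

\subsection{Attraction, Repulsion and Stress}
For a function $v=(v_i)$ on the sample write $\Delta v=v_j-v_i$. For a function $F$ of pairs write $\sum pF=\sum_{i\neq j}p_{ij}F_{ij}$, and let $\av_nF$ be its average over $i\ne j$. Given a configuration $y\in(\R^m)^n$, set $D=|\Delta y|^2$, $w=(1+D)^{-1}$ and $Z_y=\av_n w$. The rescaled energy is
\[
\KLn(y)=\frac1{h^2}\sum p\log(1+D)+\log Z_y .
\]
This is tSNE with exaggeration $h^{-2}$. At a given perplexity, choosing $\kappa$ amounts to choosing the exaggeration. We introduce the bilinear forms
\begin{gather*}
\E_n(u,v)=h^{-2}\sum p\,\Delta u\cdot\Delta v,\qquad \E_y(u,v)=h^{-2}\sum pw\,\Delta u\cdot\Delta v,\\
S_y(u,v)=\E_y(u,v)-Z_y^{-1}\av_n(w^2\Delta u\cdot\Delta v).
\end{gather*}
They act on scalar or vector functions, and we abbreviate $S_y(u)=S_y(u,u)$, and likewise for other forms. We call $S_y$ the \emph{stress} of $y$. The derivative of $\KLn$ at $y$ is $2S_y(y,\cdot)$, so $y$ is stationary exactly when its components lie in the kernel of $S_y$. A stationary point is \emph{stable} if its Hessian is positive semidefinite. Every local minimizer is stable.

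For $T\in H^1(\Omega;\R^m)$ let $\Delta T=T(x')-T(x)$, $D_T=|\Delta T|^2$, $w_T=(1+D_T)^{-1}$ and $Z_T=\av w_T$, where $\av$ is integration against $\mu\otimes\mu$. The limit energy of \cite{MP} is
\[
\KL(T)=\E(T)+\log Z_T,\qquad \E(u,v)=\int_\Omega\sigma_\kappa^2\,\nabla u\cdot\nabla v\,d\mu .
\]
Its stress is $S_T(u,v)=\E(u,v)-Z_T^{-1}\av(w_T^2\Delta u\cdot\Delta v)$. Let $\Lo u=-\rho^{-1}\nabla\cdot(\sigma_\kappa^2\rho\nabla u)$, with Neumann boundary conditions, and let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. The Euler--Lagrange equation $S_T(T,\cdot)=0$ reads
\begin{equation}\label{EL}
\Lo T=B_TT,\qquad B_Tu(x):=\frac2{Z_T}\int_\Omega w_T(x,x')^2\big(u(x)-u(x')\big)\,d\mu(x').
\end{equation}
A function on $\Omega$, or on the sample, is \emph{centered} if it has mean zero under $\mu$, or under $\mu_n$. Let $\mathcal S$ be the set of centered weak solutions of \eqref{EL}.

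\subsection{Main Results}
All statements about the sample hold for $n\ge n_0$ on a single event of probability at least $1-n^{-2}$. Hence they hold almost surely for all large $n$. Constants $c,C>0$ depend only on $\Omega,\rho,\gamma,\beta,\kappa,m$, while $n_0$ may also depend on the sequence $h_n$.

The consistency theorem \cite[Theorem 2.4]{MP} says that $\KLn(T)\to\KL(T)$ for each fixed $T\in C^2$, after $\sigma_i$ has been replaced by $h\sigma_\kappa(X_i)$. Our first result keeps the true bandwidths and applies to every stationary configuration, with no assumption on its size, regularity or energy.

\begin{theorem}[Uniform Consistency]\label{thm:all}\leavevmode
\begin{enumerate}
\item[(i)] For every centered stationary point $y$ of $\KLn$ there is a centered map $T$ with $\|T\|_{C^{1,\beta}}\le C$ and
\[
\max_i|y_i-T(X_i)|+\|\Lo T-B_TT\|_{L^\infty}+|\KLn(y)-\KL(T)|\le C\e_n .
\]
\item[(ii)] With the supremum taken over all centered stationary points,
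\[
\sup_y\ \inf_{T\in\mathcal S}\ \max_i|y_i-T(X_i)|\longrightarrow0 .
\]
\item[(iii)] The minimum of $\KLn$ is attained, and $|\min\KLn-\min\KL|\le C\e_n$. The limit in (ii) also holds when $y$ and $T$ range over the centered global minimizers of $\KLn$ and $\KL$.
\end{enumerate}
\end{theorem}

Part (iii) answers the question about minimizers raised in \cite{MP}, and does so in the uniform norm. Part (i) shows that no stationary embedding has a tear or even one stray point. Convergence of energies cannot detect this: for $d\ge2$, moving one point of a bounded configuration a unit distance changes the energy by $O(1/(nh^2))=o(1)$.

The set $\mathcal S$ may contain many different maps. Our second result gives a condition under which a single one is selected, and under which the sample energy has no spurious local minimizer at all.

\begin{theorem}[Uniqueness and Rates]\label{thm:unique}
Suppose that
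\begin{equation}\label{gap}
\lambda_1\lambda_{m+1}>4 .
\end{equation}
\begin{enumerate}
\item[(i)] Up to rigid motions of $\R^m$, $\KL$ has exactly one minimizer $T_*$. It is non-constant if and only if $\lambda_1<2$.
\item[(ii)] Up to rigid motions, $\KLn$ has exactly one stable stationary point $y^*$, namely its global minimizer.
\item[(iii)] We have
\[
\max_{i,j}\Big||y^*_i-y^*_j|^2-|T_*(X_i)-T_*(X_j)|^2\Big|\le C\e_n .
\]
After a rigid motion, $\max_i|y_i^*-T_*(X_i)|\le C\sqrt{\e_n}$. This improves to $C\e_n$ if the image of $T_*$ is not contained in an affine hyperplane.
\end{enumerate}
\end{theorem}

Rigid motions include reflections. No non-degeneracy of the Hessian at $T_*$ is assumed. Since $\lambda_k$ is proportional to $\kappa^{2/d}$ and grows like $k^{2/d}$, condition \eqref{gap} holds for every $\kappa$ once $m\ge C(\Omega,\rho)\kappa^{-2}$, a dimension independent of $n$. The two theorems determine what the algorithm returns.

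\begin{corollary}[Gradient Descent]\label{cor:gd}
The number $L_n=\sup_y\|\nabla^2\KLn(y)\|$ is finite. For $0<\tau<1/L_n$, the iteration $y\mapsto y-\tau\nabla\KLn(y)$ converges from every initialization to a stationary point, to which Theorem \ref{thm:all} applies after centering. Under \eqref{gap}, the limit is a rigid motion of $y^*$ for Lebesgue-almost every initialization.
\end{corollary}

Finally, for no $m$ can the constant in \eqref{gap} be lowered.

\begin{prop}[Sharpness]\label{prop:sharp}
Let $\mu$ be uniform on a ball in $\R^d$, $d\ge2$, so that $\lambda_1=\dots=\lambda_d<\lambda_{d+1}$.
\begin{enumerate}
\item[(i)] If $m<d$ and $\lambda_1<2<\lambda_{d+1}$, then $\KL$ has minimizers that do not differ by a rigid motion. Here $\lambda_1\lambda_{m+1}=\lambda_1^2$ can be arbitrarily close to $4$.
\item[(ii)] If $m=d$ and $4/\lambda_{d+1}<\lambda_1<2$, then \eqref{gap} holds and the image of $T_*$ lies in no hyperplane.
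\end{enumerate}
\end{prop}

For planar embeddings of a disc, $\lambda_3/\lambda_1\approx2.75$, and (ii) covers the range $1.21\le\lambda_1<2$.

\begin{remark}
Our range of perplexities is that of \cite{MP}, and connectedness is also assumed in their existence theorem. H\"older continuity of $\rho$ is stronger than the uniform continuity they use to identify $\sigma_\kappa$. Like their consistency theorem, our results concern the rescaled energy, and we make no claim about tSNE without exaggeration.
\end{remark}

\section{Related Works}
Early rigorous results on tSNE treat clustered data during the exaggeration phase \cite{LS,AHK,CM}, and the effect of keeping the exaggeration throughout was studied empirically in \cite{BBK}. Jeong and Wu \cite{JW} studied boundedness of the gradient flow and existence of minimizers for a given sample from a manifold. Haridas and Murray \cite{HM} use symmetry to construct infinitely many critical points of tSNE energies, subject to two conjectures, and they describe the convergence of tSNE minimizers at realistic perplexities as open.

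Limits of minimizers were obtained by Auffinger and Fletcher \cite{AF}, and for more general kernels in \cite{GA}. There the perplexity is proportional to $n$ and the convergence is weak convergence of empirical measures. The closest work to ours is \cite{MP}, from which we take the rescaled model, its limit energy and the function $\sigma_\kappa$. Calder, Huang, Murray and Pickarski \cite{CHMP} rescale the map instead of the attraction, and obtain a limit of Perona--Malik type, with a unique Lipschitz minimizer when $d=m=1$. Both of these consistency results concern fixed smooth maps and prescribed bandwidths. Neither controls the stationary points of the sample energy.

Several of our tools are borrowed. Uniform estimates for linear graph Laplacians appear in \cite{GTM,CGTL}, and boundary corrections in \cite{CST}. Our interpolation is in the spirit of \cite{BIK}, and the level set iteration is that of De Giorgi and Stampacchia \cite{St}. The additional difficulty here is that the conductances $w_{ij}$ depend on the unknown and vanish on long edges. Convexity of log-partition embedding objectives in the Gram matrix was used in \cite{GCPT}. The fact that a rank-deficient stable point has a positive semidefinite stress is the basic principle of Burer--Monteiro factorization \cite{BM,JBAS}, and such stresses certify uniqueness in rigidity theory \cite{Co}. These ideas do not apply directly to $\KLn$, whose attraction is concave in the Gram matrix. A spectral threshold for collapse, analogous to $\lambda_1=2$, is known for the elastic embedding \cite{CP}.

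\section{Proof of Main Results}
We drop the subscript on $\eta_n,\e_n$ and always take $n$ large. Put $\xi_{ij}=(X_j-X_i)/h$, $\ell=h\log(1/\eta)$ and $\beta'=(\beta+\gamma)/2$. Since $h\ll\ell\le h\log(1/h)$, for each fixed $c>0$ we have
\begin{equation}\label{scales}
\ell^{\beta'}+\ell^2/h+e^{-c(\ell/h)^2}\le C\eta .
\end{equation}
The notations $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_q$ refer to $L^q(\mu_n)$, and functions on $\Omega$ are restricted to the sample when needed. All $o(1)$ terms are uniform over configurations and over samples in the event of Lemma \ref{lem:quad}.

We use the Schauder estimate for the conormal problem \cite[Chapter 5]{Li}: if $F\in L^\infty(\Omega)$ is centered, then the centered solution of $\Lo u=F$ satisfies
\begin{equation}\label{schauder}
\|u\|_{C^{1,\beta'}(\bar\Omega)}\le C\|F\|_{L^\infty},\qquad \partial_\nu u=0\ \text{ on }\partial\Omega .
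\end{equation}
We also use the Sobolev--Poincar\'e inequality for $W^{1,1}(\Omega)\subset L^{d/(d-1)}(\Omega)$, and the trace bound $\int_{\{\dist(\cdot,\partial\Omega)<r\}}|V|\le Cr\|V\|_{W^{1,1}}$. For Taylor expansions, functions in H\"older spaces are extended to $\R^d$ with comparable norms, and $\rho$ is kept bounded below.

\subsection{Stochastic Convergence of the Affinities}
Tile $\R^d$ by cubes $Q$ of side $h$. The next lemma, a local Koksma--Hlawka inequality, is the only probabilistic step.

\begin{lemma}\label{lem:quad}
With probability at least $1-n^{-2}$, for all cubes $Q$ of the tiling and all smooth $f$,
\begin{equation}\label{quad}
\Big|\int_Qf\,d(\mu_n-\mu)\Big|\le C\eta h^d\max_{|\alpha|\le d}\sup_Q|(h\partial)^\alpha f| .
\end{equation}
On the same event, $ch^d\le\mu_n(B(x,h))\le Ch^d$ for all $x\in\Omega$, and for all $F\in C^{0,\beta}$,
\begin{equation}\label{holder}
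\Big|\int F\,d(\mu_n-\mu)\Big|\le C\eta\|F\|_{C^{0,\beta}} .
\end{equation}
\end{lemma}
\begin{proof}
At most $n$ cubes meet $\Omega$. Each contains at most $(n+1)^{2d}$ axis-parallel boxes $P$ with corners on a grid of mesh $h/n$. As $\mu(P)\le Ch^d$ and $nh^d\eta^2\ge\log n$, Bernstein's inequality and a union bound give $|\mu_n(P)-\mu(P)|\le C\eta h^d$ for all of them, with the stated probability. Any axis-parallel box in $Q$ lies between two grid boxes whose $\mu$-measures differ by at most $Ch^d/n$, so it obeys the same bound. For $Q=[0,h)^d$ we have
\[
f(x)=\sum_{J\subset\{1,\dots,d\}}\int_{[0,x_J]}\partial_Jf(t_J,0)\,dt_J,
\]
and Fubini's theorem gives \eqref{quad}. The ball $B(x,h)$ meets boundedly many cubes and contains a cube centered at $x$ of $\mu$-measure at least $ch^d$. This gives the second claim. For \eqref{holder}, replace $F$ by a constant on each cube.
\end{proof}

For $x\in\Omega$ choose a nearest boundary point $\hat x$, with outer normal $\nu_x$, and let $H_x=\{z:(z-\hat x)\cdot\nu_x<0\}$. Put $\Omega'=\{x\in\Omega:\dist(x,\partial\Omega)\ge3\ell\}$. Inside $B(x,3\ell)$, the sets $\Omega$ and $H_x$ differ only within distance $C\ell^2$ of $\partial H_x$. Call $f$ a \emph{bump at $z$} if $|(h\partial)^\alpha f(z')|\le Ce^{-c|z'-z|^2/h^2}$ for $|\alpha|\le d$. For a bump at $z\in B(x,2\ell)$, summing \eqref{quad} and using \eqref{scales} gives
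\begin{equation}\label{frozen}
h^{-d}\int f\,d\mu_n=\rho(x)\,h^{-d}\int_{H_x}f\,dz'+O(\eta).
\end{equation}
If $x\in\Omega'$, then $H_x$ may be replaced by $\R^d$. Let $\varphi_x$ be the density of $N(0,\sigma_\kappa(x)^2I_d)$.

\begin{lemma}\label{lem:aff}
The following hold for all $i\ne j$.
\begin{enumerate}
\item[(a)] $ce^{-C|\xi_{ij}|^2}\le n^2h^dp_{ij}\le Ce^{-c|\xi_{ij}|^2}$.
\item[(b)] If $x\in\Omega'$ and $X_i\in B(x,\ell)$, then $n^2h^dp_{ij}=\rho(x)^{-1}\varphi_x(\xi_{ij})+O(\eta e^{-c|\xi_{ij}|^2})$.
\item[(c)] $n\sum_jp_{ij}\xi_{ij}=b_i\nu_{X_i}+O(\eta)$ for a scalar $b_i$ with $|b_i|\le C$, and $b_i=0$ if $X_i\in\Omega'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s>0$ and $t\in[-1,\infty]$ let $M(s,t)=\int_{\xi_1<t}e^{-|\xi|^2/2s^2}d\xi$. Let $\mathrm{Ent}(s,t)$ be the differential entropy of the corresponding truncated Gaussian. It increases from $-\infty$ to $\infty$ in $s$, with derivative $\frac2s\mathrm{Var}(|\xi|^2/2s^2)>0$. Define $s_x(t)$ by
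\[
\mathrm{Ent}(s_x(t),t)=\log(\kappa/\rho(x)).
\]
As $t\to\infty$, the functions $M$ and $\mathrm{Ent}$ and their derivatives converge at a Gaussian rate, locally uniformly in $s$. By compactness and the implicit function theorem, $s_x$ lies between two positive constants and has bounded derivatives of each order, uniformly in $x$. Moreover $s_x(t)=\sigma_\kappa(x)+O(e^{-ct^2})$. Extend $s_x(t)$ and $M_x(t):=M(s_x(t),t)$ smoothly to $t<-1$, keeping them bounded above and below with bounded derivatives. Set
\[
t(z)=\frac{(\hat x-z)\cdot\nu_x}h,\qquad
g_x(z,z')=\frac{\exp\big(-|z-z'|^2/2h^2s_x(t(z))^2\big)}{\rho(x)M_x(t(z))}.
\]

Let $X_i\in B(x,2\ell)$, so that $t(X_i)\ge-1$. At bandwidth $hs$, the logarithm of the perplexity is
\[
\log\sum_{j\ne i}e^{-a_j}+\frac{\sum_{j\ne i}a_je^{-a_j}}{\sum_{j\ne i}e^{-a_j}},\qquad a_j=\frac{|\xi_{ij}|^2}{2s^2}.
\]
By \eqref{frozen} this equals $\log(nh^d\rho(x))+\mathrm{Ent}(s,t(X_i))+O(\eta)$, locally uniformly in $s$. The omitted term $j=i$ costs $O(1/(nh^d))$. Monotonicity and \eqref{perp} now give $\sigma_i/h=s_x(t(X_i))+O(\eta)$, and hence
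\[
nh^dp_{j|i}=g_x(X_i,X_j)+O(\eta e^{-c|\xi_{ij}|^2}).
\]
Taking $x=X_i$ proves (a). If $X_i\in B(x,\ell)$, then for all $j\neq i$,
\begin{equation}\label{model}
n^2h^dp_{ij}=\tfrac12\big(g_x(X_i,X_j)+g_x(X_j,X_i)\big)+O(\eta e^{-c|\xi_{ij}|^2}).
\end{equation}
Indeed, if $|X_i-X_j|>\ell$, then every term is absorbed in the error by \eqref{scales}, after decreasing $c$. When $x\in\Omega'$ we have $t\ge\ell/h$ on $B(x,2\ell)$, which gives (b).

For (c), apply \eqref{model} and \eqref{frozen} with $x=X_i$. Both $H_x$ and $z'\mapsto g_x(x,z')+g_x(z',x)$ are invariant under reflection through the line $x+\R\nu_x$. The resulting first moment is therefore parallel to $\nu_x$. If $X_i\in\Omega'$, it is $O(\eta)$ by (b).
\end{proof}

Part (a) and Lemma \ref{lem:quad} provide $c_0>0$ such that, for every $i$, every $k\geq 0$ and every subset $A$ of the sample,
\begin{equation}\label{rows}
\sum_jp_{ij}(1+|\xi_{ij}|)^k\le\frac{C_k}n,\qquad
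\sum_{j\notin A}p_{ij}\ge\frac cn\quad\text{if }\mu_n(A)\le c_0h^d .
\end{equation}
Part (b) and \eqref{frozen} give $n\sum_jp_{ij}\,\xi_{ij}\otimes\xi_{ij}=\sigma_\kappa(X_i)^2I_d+O(\eta)$ for $X_i\in\Omega'$, while $\mu_n(\Omega\setminus\Omega')\le C\ell$. Taylor expansion and \eqref{holder} thus yield
\begin{equation}\label{dirichlet}
|\E_n(u,v)-\E(u,v)|\le C\eta\|u\|_{C^{1,\beta}}\|v\|_{C^{1,\beta}}.
\end{equation}
Using $0\le D-\log(1+D)\le D^2$, and \eqref{holder} in each variable for the repulsion, we obtain
\begin{equation}\label{energy}
\KLn(T)=\KL(T)+O(\eta)\quad\text{uniformly on bounded subsets of }C^{1,\beta}.
\end{equation}

\subsection{Linear Estimates on the Affinity Graph}
For a scalar function on the sample define two total variations,
\[
[v]=h^{-1}\sum p\,|\Delta v|,\qquad [v]_*=h^{-1}\sum p\,(1+|\xi|)^3|\Delta v| .
\]
If $v$ vanishes outside a set of $\mu_n$-measure $s$, then Cauchy--Schwarz and \eqref{rows} give
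\begin{equation}\label{CS}
[v]\le[v]_*\le C\big(s\,\E_n(v)\big)^{1/2}.
\end{equation}

Choose a maximal $h$-separated set $\{z_a\}\subset\Omega$. The sets $U_a=\Omega\cap B(z_a,h)$ cover $\Omega$ with bounded overlap and have volume comparable to $h^d$. Choose smooth $\chi_a\ge0$ supported in $B(z_a,2h)$, with $\chi_a\ge c$ on $U_a$, $|(h\partial)^\alpha\chi_a|\le C_\alpha$, and $\sum_a\chi_a=1$ on $\Omega$. Let $\bar v_a$ be the average of $v$ over the sample points in $U_a$, and put
\[
V=\sum_a\bar v_a\chi_a,\qquad o_a=\max\{|\bar v_a-\bar v_b|:|z_a-z_b|\le(d+4)h\}.
\]
A difference of averages is at most the average of the differences, so Lemma \ref{lem:aff}(a) gives
\begin{equation}\label{cells}
h^d\sum_ao_a+\frac1n\sum_a\sum_{i:\,|X_i-z_a|\le2h}|v_i-\bar v_a|\le Ch[v].
\end{equation}
On $\Omega\cap B(z_a,2h)$ we have $|V-\bar v_a|+h|\nabla V|\le Co_a$. Therefore
\begin{equation}\label{interp}
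\|v-V\|_1\le Ch[v],\qquad \int_\Omega|\nabla V|\le C[v].
\end{equation}

\begin{lemma}\label{lem:iso}
For every $v$ we have $\av_n|\Delta v|\le C[v]$ and $\av_n|\Delta v|^2\le C\E_n(v)$. If $v$ vanishes outside a set of $\mu_n$-measure $s\le1/2$, then $\|v\|_1\le C(s^{1/d}+h)[v]$.
\end{lemma}
\begin{proof}
Let $\bar V$ be the Lebesgue mean of $V$ on $\Omega$, and let $q_a$ be the Lebesgue mean of $|V-\bar V|$ on $U_a$. Choose $a(i)$ with $X_i\in U_{a(i)}$. Then
\[
|v_i-\bar V|\le q_{a(i)}+|v_i-\bar v_{a(i)}|+Co_{a(i)}.
\]
By Jensen's inequality, Sobolev--Poincar\'e and \eqref{interp}, the first term has $L^{d/(d-1)}(\mu_n)$ norm at most $C[v]$. The others have $L^1(\mu_n)$ norm at most $Ch[v]$. Thus, for any $A$,
\[
\int_A|v-\bar V|\,d\mu_n\le C(\mu_n(A)^{1/d}+h)[v].
\]
Taking $A$ to be the whole sample proves the first claim. It also shows that $|\bar V|\le C[v]$ if $v$ vanishes on half of the sample, and the last claim follows. For the second, subtract a median from $v$. Then $\|v_\pm\|_2^2\le C[v_\pm^2]\le C\|v_\pm\|_2\,\E_n(v)^{1/2}$.
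\end{proof}

\begin{lemma}\label{lem:level}
Let $y$ have diameter at most $C$, and let the scalar function $u$ satisfy $|\E_y(u,v)|\le M[v]_*$ for all $v$. Put $s(t)=\mu_n(u>t)$. If $s(t_0)\le1/2$, then
\[
\max u\le t_0+CM\big(s(t_0)^{1/d}+h\big).
\]
In particular $\osc u\le CM$.
\end{lemma}
\begin{proof}
Here $w\ge c$. For $t\ge t_0$ and $v=(u-t)_+$ we have $c\E_n(v)\le\E_y(u,v)\le M[v]_*$, so $[v]\le CMs(t)$ by \eqref{CS}. Lemma \ref{lem:iso} gives, for $\tau>0$,
\begin{equation}\label{recursion}
\tau\,s(t+\tau)\le CM\big(s(t)^{1/d}+h\big)s(t).
\end{equation}
As long as $s(t)>c_0h^d$, a step of length $C'Ms(t)^{1/d}$ therefore at least halves $s$. These lengths are bounded by a geometric series, so $s(t_1)\le c_0h^d$ for some $t_1\le t_0+CMs(t_0)^{1/d}$. Now test with the indicator of an index $i$ at which $u$ is largest. By \eqref{rows},
\[
\frac{c(u_i-t_1)}{nh^2}\le\frac2{h^2}\sum_jp_{ij}w_{ij}(u_i-u_j)\le\frac{CM}{nh},
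\]
so $u_i\le t_1+CMh$. For the last statement, apply this to $\pm u$ with $t_0$ a median.
\end{proof}

For a function $f$ on the sample define
\[
If=\sum_a\frac{\int f\chi_a\,d\mu_n}{\int\chi_a\,d\mu}\,\chi_a .
\]
Then $\int If\,d\mu=\int f\,d\mu_n$. Lemma \ref{lem:quad} gives
\begin{equation}\label{I}
\|If\|_{L^\infty}\le C\|f\|_\infty,\qquad \|IF-F\|_{L^\infty}\le C\eta\|F\|_{C^{0,\beta}} .
\end{equation}
For centered $f$, let $\G f$ be the centered solution of $\Lo u=If$. By \eqref{schauder}, $\|\G f\|_{C^{1,\beta'}}\le C\|f\|_\infty$. Our pointwise error bound for the graph Laplacian on $\G f$ is of order $\eta/h$, which is large. The error is nevertheless small in the weak norm that Lemma \ref{lem:level} requires.

\begin{prop}\label{prop:weak}
For all centered $f$ and all $v$,
\[
|\E_n(\G f,v)-\langle f,v\rangle_n|\le C\e\|f\|_\infty[v].
\]
\end{prop}
\begin{proof}
Let $\|f\|_\infty=1$ and $u=\G f$. The Neumann condition gives $|\nabla u(X_i)\cdot\nu_{X_i}|\le C\ell^{\beta'}\le C\eta$ for $X_i\notin\Omega'$. Taylor expansion and Lemma \ref{lem:aff}(c) then show that $n\sum_jp_{ij}\Delta u=O(h\eta)$ for every $i$. Hence
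\begin{equation}\label{strong}
|\E_n(u,g)|\le C(\eta/h)\|g\|_1\quad\text{for all }g .
\end{equation}

Adding a constant to $v$ changes neither side of the claim, so assume $\int_\Omega V=0$. Then $\|V\|_{W^{1,1}}\le C[v]$. The trace bound and \eqref{cells} give
\begin{equation}\label{layer}
h^d\sum_{a:\,\dist(z_a,\partial\Omega)\le9\ell}|\bar v_a|\le C\ell[v].
\end{equation}
Let $\zeta:\Omega\to[0,1]$ be $\ell^{-1}$-Lipschitz, equal to $0$ within distance $7\ell$ of $\partial\Omega$ and to $1$ beyond distance $8\ell$. Put $W=\sum_a\zeta(z_a)\bar v_a\chi_a$. This smooth function is supported in $\Omega$, at distance at least $6\ell$ from the boundary. By \eqref{interp} and \eqref{layer},
\begin{equation}\label{vW}
\|v-W\|_1+\|V-W\|_{L^1(\Omega)}\le C\ell[v].
\end{equation}
Let $G_Q=h^{-1}\max_{1\le|\alpha|\le d+1}\sup_Q|(h\partial)^\alpha W|$. If $Q$ meets the support of $W$, choose $b$ with $U_b\cap Q\ne\emptyset$. Since $\sum_a\partial^\alpha\chi_a=0$ on $Q$ for $\alpha\neq0$,
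\[
G_Q\le Ch^{-1}o_b+C\ell^{-1}|\bar v_b|\,\mathbf 1_{\{\dist(z_b,\partial\Omega)\le9\ell\}} .
\]
Thus $h^d\sum_QG_Q\le C[v]$. The quadrature computation in the appendix shows that
\begin{equation}\label{interior}
|\E_n(u,W)-\E(u,W)|\le C\eta\,h^d\sum_QG_Q .
\end{equation}
Since $\eta\ell/h=\e$, the estimates \eqref{strong}, \eqref{vW} and \eqref{interior} give
\[
\E_n(u,v)=\E(u,W)+O(\e[v])=\int If\,W\,d\mu+O(\e[v])=\int If\,V\,d\mu+O(\e[v]).
\]
Finally, let $\tilde V_a=\int V\chi_a\,d\mu/\int\chi_a\,d\mu=\bar v_a+O(o_a)$. By \eqref{cells},
\[
\int If\,V\,d\mu-\langle f,v\rangle_n=\frac1n\sum_{i,a}f_i\,\chi_a(X_i)(\tilde V_a-v_i)=O(h[v]).\qedhere
\]
\end{proof}

\subsection{Boundedness of Stationary Points}
The linear theory applies only once the conductances $w$ are bounded below. We now derive this from stationarity alone. The key point is that the curvature of a Euclidean ball gives some control even on long edges.

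For any configuration $y$ and any $r>0$,
\begin{equation}\label{metric}
\av_n\min(|\Delta y|,r)\le Ch^{-1}\sum p\min(|\Delta y|,r).
\end{equation}
To see this, apply the first inequality of Lemma \ref{lem:iso} to $v_i=\mathbf 1_{\{|y_i-z|<r\}}$ and integrate over $z\in\R^m$. The symmetric difference of $B(y_i,r)$ and $B(y_j,r)$ has volume comparable to $r^{m-1}\min(|\Delta y|,r)$.

\begin{prop}\label{prop:bounded}
Every stationary point of $\KLn$ has diameter at most $C$.
\end{prop}
\begin{proof}
\emph{Most points lie in a fixed ball.} The identity $S_y(y)=0$ gives $h^{-2}\sum pwD\le1$, and so
\begin{equation}\label{virial}
\sum p\min(D,1)\le2h^2 .
\end{equation}
Since $\min(|\Delta y|,h^{-1})\le\min(D,1)^{1/2}+h^{-1}\min(D,1)$, inequality \eqref{metric} yields $\av_n\min(|\Delta y|,h^{-1})\le C$. After a translation we therefore have
\[
s(t):=\mu_n(|y|>t)\le C/t\qquad(0<t\le1/h).
\]
In particular $Z_y\ge c$.

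\emph{An inequality on level sets.} For $t\ge1$ let $\pi_i$ be the projection of $y_i$ onto the closed ball of radius $t$ about $0$. Put $v_i=y_i-\pi_i$ and $g_i=\min(|v_i|,1)$. If $v_i\ne0$, then $v_i=|v_i|\pi_i/t$ and $\pi_i\cdot(\pi_i-\pi_j)\ge|\Delta\pi|^2/2$. Consequently
\begin{equation}\label{convex}
\Delta y\cdot\Delta v\ge|\Delta v|^2+\frac{|v_i|+|v_j|}{2t}|\Delta\pi|^2 .
\end{equation}
This implies $|\Delta v|\le|\Delta y|$, and so $w^2\Delta y\cdot\Delta v\le\min(1,|v_i|+|v_j|)\le g_i+g_j$. Stationarity now gives
\begin{equation}\label{cacc}
h^{-2}\sum pw\,\Delta y\cdot\Delta v\le C\|g\|_1 ,
\end{equation}
where every summand is nonnegative and $C$ does not depend on $t$.

If $D\le1$, then $w\Delta y\cdot\Delta v\ge|\Delta g|^2/2$. If $D>1$, then $w\ge1/(2D)$, and one of $|\Delta v|^2$ and $|\Delta\pi|^2$ is at least $D/4$. In either of these two cases \eqref{convex} gives $w\Delta y\cdot\Delta v\ge|\Delta g|/(16t)$. Applying Cauchy--Schwarz on the pairs with $D\le1$, we conclude from \eqref{cacc} that
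\[
[g]\le C\big(s(t)\|g\|_1\big)^{1/2}+Cth\|g\|_1 .
\]
Suppose that $s(t)\le1/2$ and that $th$ is below a small constant. We insert this bound in Lemma \ref{lem:iso} and absorb the last term, obtaining
\[
\tau\,s(t+\tau)\le\|g\|_1\le C\big(s(t)^{1/d}+h\big)^2s(t)\qquad(0<\tau\le1).
\]
This implies \eqref{recursion} with $M\le C$, for $\tau\le1$. Start the halving argument of Lemma \ref{lem:level} at a constant $t_0\geq1$ so large that the steps have total length at most $1$. For large $n$ it shows that $s(t_1)\le c_0h^d$, where $t_1=t_0+1$.

\emph{No points remain outside.} Take $t=2t_1$. If $|y_i|>t$ and $|y_j|\le t_1$, then $\Delta y\cdot\Delta v\ge|v_i||y_i|/2$ and $w\ge c|y_i|^{-2}$. As $|y_i|=t+|v_i|$, we get $w\Delta y\cdot\Delta v\ge cg_i$. By \eqref{rows}, the left side of \eqref{cacc} is at least $ch^{-2}\|g\|_1$. For large $n$ this forces $g=0$, so all $|y_i|\le2t_1$.
\end{proof}

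\subsection{Consistency of Stationary Points}
Let $y$ be a centered stationary point, and put
\[
(B_yu)_i=\frac2{(n-1)Z_y}\sum_jw_{ij}^2(u_i-u_j).
\]
Then $S_y(u,v)=\E_y(u,v)-\langle B_yu,v\rangle_n$. The function $B_yu$ is centered, and $\|B_yu\|_\infty\le C\|u\|_\infty$.

\begin{prop}\label{prop:approx}
We have $|\Delta y|\le C(\e+h|\xi|)$ for all pairs. If $u,f$ are centered and $\E_y(u,\cdot)=\langle f,\cdot\rangle_n$, then
\[
\|u-\G f\|_\infty+\E_n(u-\G f)^{1/2}\le C\e\|f\|_\infty .
\]
\end{prop}
\begin{proof}
Let $r=u-\G f$. Then $\E_y(r,v)=\langle f,v\rangle_n-\E_n(\G f,v)+(\E_n-\E_y)(\G f,v)$. Since $1-w\le\min(D,1)$, Proposition \ref{prop:weak} gives
\begin{equation}\label{error}
|\E_y(r,v)|\le C\|f\|_\infty\Big(\e[v]+h^{-1}\sum p\min(D,1)|\xi||\Delta v|\Big).
\end{equation}

First let $u$ be a component of $y$ and $f=B_yu$. By Proposition \ref{prop:bounded}, $\|f\|_\infty\le C$ and $w\ge c$. By \eqref{virial}, \eqref{rows} and Cauchy--Schwarz, $\sum p\min(D,1)^2|\xi|^2\le Ch$. Taking $v=r$ in \eqref{error} shows that $\E_n(r)\le C(\e^2+h)$. By Lemma \ref{lem:iso}, $r$ is within $o(1)$ of its mean outside a set of measure $o(1)$. Lemma \ref{lem:level}, applied to $\pm r$ with $M=C$, gives $\osc r=o(1)$.

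Let $\omega$ be the largest of these oscillations over the components of $y$. Then $|\Delta y|\le C(\omega+h|\xi|)$. Inserting this in \eqref{error} allows $M=C(\e+(\omega+h)^2)$, so $\omega\le C(\e+\omega^2)$. As $\omega=o(1)$, we get $\omega\le C\e$. This proves the first claim.

For general $u$, the right side of \eqref{error} is now at most $C\e\|f\|_\infty[v]_*$. Lemma \ref{lem:level} bounds $\osc r$, and the choice $v=r$ bounds $\E_n(r)$. The mean of $r$ is $O(\eta\|f\|_\infty)$ by \eqref{holder}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Put $T=\G(B_yy)$. Then $\|T\|_{C^{1,\beta}}\le C$, and Proposition \ref{prop:approx} gives
\begin{equation}\label{close}
\|y-T\|_\infty+\E_n(y-T)^{1/2}\le C\e .
\end{equation}
By \eqref{holder}, $Z_y=Z_T+O(\e)$ and $\|B_yy-B_TT\|_\infty\le C\e$. The Lipschitz norm of $B_TT$ is bounded, so \eqref{I} gives $\Lo T=I(B_yy)=B_TT+O(\e)$ in $L^\infty$. The attractive energies of $y$ and $T$ differ by at most
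\[
h^{-2}\sum p\,|\Delta(y-T)|\,(|\Delta y|+|\Delta T|)\le C\e .
\]
Together with \eqref{energy}, this proves (i).

Given any sequence of centered stationary points with $n\to\infty$, the associated maps $T$ have a subsequence converging in $C^1(\bar\Omega)$. By (i) its limit belongs to $\mathcal S$. This proves (ii).

For (iii), note that $\log(1+t)$ is comparable to $\int_1^\infty\min(t,r)r^{-2}dr$. Jensen's inequality and \eqref{metric} therefore give, for any configuration,
\[
-\log Z_y\le2\av_n\log(1+|\Delta y|)\le Ch^{-1}\sum p\log(1+|\Delta y|)\le Ch^{-1}\Big(1+\sum p\log(1+D)\Big).
\]
Hence
\begin{equation}\label{coercive}
\KLn(y)\ge\frac1{2h^2}\sum p\log(1+D)-\frac Ch .
\end{equation}
All $p_{ij}$ with $i\ne j$ are positive. The centered sublevel sets are thus compact, and a minimizer exists. The energy $\KL$ has a minimizer in $H^1$ \cite[Theorem 2.6]{MP}. It solves \eqref{EL}, whose right side is bounded, so it lies in $C^{1,\beta}$. Now \eqref{energy} gives $\min\KLn\le\min\KL+C\eta$, and (i) gives $\min\KLn\ge\min\KL-C\e$. Consequently the subsequential limits above minimize $\KL$ whenever the configurations minimize $\KLn$.
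\end{proof}

Since $1-w\le C\e^2(1+|\xi|)^2$, the estimates \eqref{holder}, \eqref{dirichlet} and \eqref{close} also show that, for these $y$ and $T$,
\begin{equation}\label{stress}
|(\E_y-\E)(u,v)|+|(S_y-S_T)(u,v)|\le C\e\|u\|_{C^{1,\beta}}\|v\|_{C^{1,\beta}} .
\end{equation}

\subsection{Uniqueness of the Stable Embedding}
Write $\|\cdot\|$ for the norm of $L^2(\mu)$. Let $T\in\mathcal S$. We have $w_T^2D_T=w_T-w_T^2$ and $\av w_T^2\ge Z_T^2$, and Jensen's inequality gives $Z_T\ge(1+2\|T\|^2)^{-1}$. The identity $S_T(T)=0$ thus yields
\begin{equation}\label{apriori}
\lambda_1\|T\|^2\le\E(T)\le1-Z_T\le2Z_T\|T\|^2 .
\end{equation}
If $T\ne0$, it follows that $\lambda_1/2\le Z_T<1$. Conversely, if $\lambda_1<2$, then $S_0(u)=\E(u)-2\|u\|^2$ is negative on a first eigenfunction, and constants do not minimize $\KL$. So minimizers are non-constant exactly when $\lambda_1<2$, whether or not \eqref{gap} holds.

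In all cases $Z_T\ge z_0:=\min(1,\lambda_1/2)$ on $\mathcal S$. By Theorem \ref{thm:all}(ii), $Z_y\ge z_0-o(1)$ for all stationary $y$. For the rest of this subsection assume \eqref{gap}, which is equivalent to $\lambda_{m+1}>2/z_0$, and put
\[
\theta=\min\{1,\tfrac12(\lambda_{m+1}-2/z_0)\}>0 .
\]
Eigenvalues of $S_T$ and $S_y$ are taken on centered scalar functions, relative to $L^2(\mu)$ and $L^2(\mu_n)$. The spectrum of $S_T$ is discrete because $B_T$ is bounded.

\begin{lemma}\label{lem:psd}
Let $T$ be a centered minimizer of $\KL$, and let $y$ be a centered stable stationary point of $\KLn$. Then $S_T$ and $S_y$ are positive semidefinite, and each has at most $m$ eigenvalues below $\theta$. Every normalized eigenvector $\psi$ of $S_y$ with eigenvalue below $\theta$ satisfies
\begin{equation}\label{eigen}
|\Delta\psi|\le C(\e+h|\xi|),\qquad h^{-2}\sum p|\Delta\psi|^4\le C\e^2 .
\end{equation}
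\end{lemma}
\begin{proof}
We have $S_T(u)\ge\E(u)-(2/z_0)\|u\|^2$, so the eigenvalue count for $S_T$ follows from the min--max principle.

Let $\psi$ be a normalized eigenvector of $S_y$ with eigenvalue $\vartheta<\theta$. Then $|\vartheta|\le C$. Proposition \ref{prop:approx}, with $f=B_y\psi+\vartheta\psi$, provides a centered function $u=\G f$ with
\[
\|u\|_{C^{1,\beta}}\le C\|\psi\|_\infty,\qquad \|\psi-u\|_\infty+\E_n(\psi-u)^{1/2}\le C\e\|\psi\|_\infty .
\]
Thus $|\psi|\ge\|\psi\|_\infty/2$ at all sample points in a ball of fixed radius centered in $\Omega$. This ball has $\mu_n$-measure at least $c$, so $\|\psi\|_\infty\le C$. Writing $\psi=u+(\psi-u)$ gives \eqref{eigen}.

Suppose there were $m+1$ orthonormal eigenvectors of this kind. Let $\psi$ be any unit vector in their span, and let $u$ be the same combination of their approximations. By \eqref{holder} and \eqref{stress},
\[
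\|u\|^2=1+O(\e),\qquad \E(u)=\E_y(\psi)+O(\e)\le\theta+2/z_0+o(1).
\]
The min--max principle gives $\lambda_{m+1}\le\theta+2/z_0+o(1)$, a contradiction.

If the components of $y$ are linearly independent, they supply $m$ zero eigenvalues, which leaves no room for a negative one. Otherwise there is a unit vector $\mathbf e\in\R^m$ orthogonal to every $y_i$. For scalar $u$, the squared distances of $y+tu\mathbf e$ are $D+t^2|\Delta u|^2$, so
\[
\KLn(y+tu\mathbf e)=\KLn(y)+t^2S_y(u)+o(t^2).
\]
Stability gives $S_y(u)\ge0$. The same alternative applies to $T$.
\end{proof}

The repulsion $\Phi(D)=\log\av(1+D)^{-1}$ is convex in the squared distances. Indeed, Cauchy--Schwarz gives $(\av w^2H)^2\le\av w\cdot\av w^3H^2$, so
\[
\Phi''(D)[H,H]=\frac{2\av w^3H^2}{\av w}-\frac{(\av w^2H)^2}{(\av w)^2}\ge\frac{\av w^3H^2}{\av w}.
\]
For $0\le D,D'\le C$ it follows that
\begin{equation}\label{monotone}
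(\Phi'(D')-\Phi'(D))[D'-D]\ge c\av(D'-D)^2 .
\end{equation}
The same holds with $\av_n$. In both settings the repulsive part of the stress, evaluated on $u$, is $\Phi'(D)[|\Delta u|^2]$.

\begin{proof}[Proof of Theorem \ref{thm:unique}]
(i) Fix a centered minimizer $T_*$, and write $S_*,B_*,D_*$ for the associated objects. Let $T$ be a bounded centered map in $H^1$, and put $N^2=\av(D_T-D_*)^2$. The Dirichlet terms cancel in $[S_T(T)-S_T(T_*)]-[S_*(T)-S_*(T_*)]$, and $S_*(T_*)=0$. Hence \eqref{monotone} gives
\begin{equation}\label{basic}
cN^2+S_*(T)\le S_T(T)-S_T(T_*),
\end{equation}
with $c$ depending on a bound for $T$. If $T$ is also a minimizer, then $S_T(T)=0$ and both stresses are nonnegative, so $N=0$. Maps with the same pairwise distances differ by a rigid motion.

(ii) Let $y,y'$ be centered stable stationary points, with squared distances $D,D'$, and put $N^2=\av_n(D'-D)^2$. We repeat the last computation. The attractive terms no longer cancel, and contribute
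\[
h^{-2}\sum p(w'-w)(D'-D)\ge-h^{-2}\sum p(D'-D)^2.
\]
Since $S_y(y)=S_{y'}(y')=0$ and $S_{y'}(y)\ge0$, we obtain
\begin{equation}\label{discrete}
cN^2+S_y(y')\le h^{-2}\sum p(D'-D)^2 .
\end{equation}
We show that the right side is $o(1)$ times the left side.

Let $\psi=(\psi_1,\dots,\psi_k)^{\mathsf T}$, with $k\le m$, list orthonormal eigenvectors of $S_y$ for all eigenvalues below $\theta$. There are bounded $m\times k$ matrices $A,A'$ with $y=A\psi$ and $y'=A'\psi+r$, where the components of $r$ are orthogonal to every $\psi_a$. We have $S_y(y')\ge S_y(r)\ge\theta\|r\|_2^2$, and also $S_y(r)\ge c\E_n(r)-C\|r\|_2^2$. Therefore
\begin{equation}\label{rbound}
\E_n(r)+\|r\|_2^2\le CS_y(y').
\end{equation}
Put $\Gamma=A'^{\mathsf T}A'-A^{\mathsf T}A$. Because the $\psi_a$ are centered,
\begin{equation}\label{gram}
\Gamma_{ab}=-\frac12\iint(D'-D)\,\psi_a\otimes\psi_b\,d\mu_n\,d\mu_n,\qquad\text{so}\quad|\Gamma|\le CN .
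\end{equation}
Moreover,
\begin{equation}\label{split}
D'-D=\sum_{a,b}\Gamma_{ab}\,\Delta\psi_a\Delta\psi_b+\Delta r\cdot(\Delta y'+A'\Delta\psi).
\end{equation}
By \eqref{eigen}, the first term contributes at most $C\e^2N^2$ to the right side of \eqref{discrete}. By \eqref{eigen} and Proposition \ref{prop:approx}, $|\Delta y'+A'\Delta\psi|\le C(\e+h|\xi|)\le C$. In the second term, the pairs with $|\xi|\le h^{-1/2}$ thus contribute at most $C(\e^2+h)\E_n(r)$. By the sixth moment in \eqref{rows}, the remaining pairs contribute at most $Ch\|r\|_2^2$. With \eqref{rbound} we arrive at
\[
cN^2+S_y(y')\le C(\e^2+h)\big(N^2+S_y(y')\big).
\]
For large $n$ this forces $N=0$, so $y$ and $y'$ differ by a rigid motion. A global minimizer exists and is stable, which proves (ii).

(iii) Let $y=y^*$ be centered, and let $T$ be the map in \eqref{close}. Now let $\psi=(\psi_1,\dots,\psi_k)^{\mathsf T}$, with $k\le m$, be an orthonormal basis of the centered kernel of $S_*$. Each $\psi_a$ solves $\Lo\psi_a=B_*\psi_a$, whose right side is a bounded multiple of $\psi_a$ plus a bounded function. So $\psi_a$ is bounded by Moser iteration, and it lies in $C^{1,\beta}$ by \eqref{schauder}. Write $T_*=A_*\psi$ and $T=A\psi+R$, with $R$ orthogonal to the kernel. Then $S_*(T)=S_*(R)\ge c\|R\|^2$.

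Let $N$ be as in (i), and put $\Gamma=A^{\mathsf T}A-A_*^{\mathsf T}A_*$. The continuum versions of \eqref{gram} and \eqref{split} give
\begin{equation}\label{sup}
|\Gamma|\le CN,\qquad \|D_T-D_*\|_{L^\infty}\le C(N+\|R\|_{L^\infty}).
\end{equation}
By Theorem \ref{thm:all}(i), $\Lo R=(B_T-B_*)T+B_*R+O(\e)$ in $L^\infty$. Hence $\|R\|_{C^{1,\beta}}\le C(\e+N+\|R\|_{L^\infty})$. The interpolation inequality $\|R\|_{L^\infty}\le\tau\|R\|_{C^1}+C_\tau\|R\|$, with $\tau$ small, improves this to
\begin{equation}\label{Rreg}
\|R\|_{C^{1,\beta}}\le C(\e+N+\|R\|).
\end{equation}

By stationarity and \eqref{close}, $S_y(T)=S_y(T-y)\le C\e^2$. By Lemma \ref{lem:psd}, $S_y(T_*)\ge0$. With $\Theta=S_T-S_y$, the right side of \eqref{basic} is therefore at most
\[
C\e^2+\Theta(T)-\Theta(T_*)=C\e^2+\sum_{a,b}\Gamma_{ab}\Theta(\psi_a,\psi_b)+\Theta(T+A\psi,R).
\]
Using \eqref{stress}, \eqref{sup} and \eqref{Rreg}, we find
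\[
N^2+\|R\|^2\le C\e(\e+N+\|R\|).
\]
Thus $N$, $|\Gamma|$, $\|R\|_{C^{1,\beta}}$ and $\|D_T-D_*\|_{L^\infty}$ are all $O(\e)$. With \eqref{close}, this proves the estimate on distances.

As $k\le m$, the polar decomposition gives an orthogonal matrix $U$ with
\[
|UA-A_*|=\big|(A^{\mathsf T}A)^{1/2}-(A_*^{\mathsf T}A_*)^{1/2}\big|\le C|\Gamma|^{1/2}.
\]
If the image of $T_*$ lies in no hyperplane, then $k=m$ and $A_*$ is invertible. The matrix square root is Lipschitz near $A_*^{\mathsf T}A_*$, and the bound becomes $C|\Gamma|$.
\end{proof}

\subsection{Gradient Descent and Sharpness}
We recall two facts about gradient descent with step $\tau<1/L$ on a real analytic function whose Hessian has norm at most $L$ everywhere. Every bounded sequence of iterates converges to a stationary point \cite{AMA}. The initial points whose iterates converge to a point with a negative Hessian eigenvalue form a Lebesgue null set, even when stationary points are not isolated \cite{PP}.

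\begin{proof}[Proof of Corollary \ref{cor:gd}]
The functions $\phi_{ij}=\log(1+|y_i-y_j|^2)$ are analytic, with bounded first and second derivatives. The Hessian of $\log\sum e^{-\phi_{ij}}$ is the covariance of $\nabla\phi_{ij}$ minus the mean of $\nabla^2\phi_{ij}$, under weights proportional to $w_{ij}$. Hence $L_n<\infty$. The iteration preserves the mean of $y$ and does not increase the energy, so it stays bounded by \eqref{coercive}. The two facts above and Theorem \ref{thm:unique}(ii) finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Here $\Lo$ is a multiple of the Neumann Laplacian of the ball, which we center at the origin. Its eigenspace for $\lambda_1$ is spanned by $d$ functions of the form $g(|x|)x_a$. In both parts $\lambda_1<2<\lambda_{d+1}$, so a centered minimizer $T$ is nonzero. It is not radial. Otherwise it would be orthogonal to this eigenspace, and $\E(T)\ge\lambda_{d+1}\|T\|^2>2\|T\|^2$ would contradict \eqref{apriori}.

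For every $U\in O(d)$, the map $T\circ U$ is also a centered minimizer. Suppose the minimizer is unique up to rigid motions. Then the span of the components of $T$ is $O(d)$-invariant and contains a non-radial function. It therefore contains a copy of the spherical harmonics of some positive degree, and so has dimension at least $d$. This is impossible if $m<d$, which proves (i). In (ii) uniqueness holds by Theorem \ref{thm:unique}, so the $d$ components of $T$ are linearly independent.
\end{proof}

\section{Appendix}
\subsection*{Derivation of the Interior Estimate}
We prove \eqref{interior}. Recall that $\|u\|_{C^{1,\beta'}}\le C$, and that $W$ is supported in $\Omega$ at distance at least $6\ell$ from $\partial\Omega$. Define
\begin{gather*}
\Psi(x,\xi)=\frac{W(x+h\xi)-W(x)}h=\int_0^1\xi\cdot\nabla W(x+th\xi)\,dt,\\
J(x,\xi)=\rho(x)\varphi_x(\xi)\,\nabla u(x)\cdot\xi,\qquad \hat G_Q=\sum_{Q'}e^{-\dist(Q,Q')/h}G_{Q'}.
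\end{gather*}
Then $\sum_Q\hat G_Q\le C\sum_QG_Q$. For $x\in Q$, the function $\Psi$ and its derivatives of order at most $d$ in $h\partial_x$ and $\partial_\xi$ are bounded by $Ce^{2|\xi|}\hat G_Q$. We claim that for every cube,
\begin{equation}\label{cube}
\sum_{X_i\in Q}\sum_jp_{ij}\frac{\Delta u}h\,\Psi(X_i,\xi_{ij})=\int_Q\int_{\R^d}J\,\Psi\,d\xi\,dx+O(\eta h^d\hat G_Q).
\end{equation}

If the center $x_Q$ is not in $\Omega'$, then for $x\in Q$ we have $\Psi(x,\xi)=0$ unless $|\xi|\ge\ell/h$. Both the sum and the integral are then within the error, by Lemma \ref{lem:aff}(a) and \eqref{scales}. If $x_Q\in\Omega'$, then Lemma \ref{lem:aff}(b) and Taylor expansion give
\[
n^2h^dp_{ij}\frac{\Delta u}h=\rho(x_Q)^{-1}\varphi_{x_Q}(\xi_{ij})\,\nabla u(x_Q)\cdot\xi_{ij}+O(\eta e^{-c|\xi_{ij}|^2}).
\]
As a function of $X_j$, the main term multiplied by $\Psi(X_i,\xi_{ij})$ is $\hat G_Q$ times a bump at $X_i$. By \eqref{frozen}, the inner sum in \eqref{cube} equals $n^{-1}\big(F_Q(X_i)+O(\eta\hat G_Q)\big)$, where
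\[
F_Q(x)=\int_{\R^d}\varphi_{x_Q}(\xi)\,(\nabla u(x_Q)\cdot\xi)\,\Psi(x,\xi)\,d\xi .
\]
Since $|(h\partial)^\alpha F_Q|\le C\hat G_Q$ on $Q$ for $|\alpha|\le d$, estimate \eqref{quad} turns the outer sum into $\int_QF_Q\,d\mu+O(\eta h^d\hat G_Q)$. By H\"older continuity, replacing $x_Q$ by $x$ in $F_Q$ costs the same amount. This proves \eqref{cube}.

Sum over $Q$ and substitute $z=x+th\xi$. Up to an error $O(\eta h^d\sum_QG_Q)$, we find that $\E_n(u,W)$ equals
\[
\int_{\R^d}\nabla W(z)\cdot\int_0^1\int_{\R^d}\xi\,J(z-th\xi,\xi)\,d\xi\,dt\,dz .
\]
Here $J(z-th\xi,\xi)=J(z,\xi)+O(\eta e^{-c|\xi|^2})$, and $\int\xi J(z,\xi)\,d\xi=\rho(z)\sigma_\kappa(z)^2\nabla u(z)$. As $\int|\nabla W|\le Ch^d\sum_QG_Q$, the estimate \eqref{interior} follows.

\end{document}
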